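# Two Signals per Agent for Distributed Solution of Square Linear Equations with a Known Conditioning Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many scalar signals an agent must send in a linear time-invariant network that solves a square linear equation $Ax=b$. Suppose $|a_{ij}|\le 1$ and $\|A^{-1}\|\le\kappa$, and that each of $n$ agents knows only its own equation, its label, $n$ and $\kappa$. An explicit update is given in which each agent controls three scalar states, broadcasts two of them, and listens only to the agents whose unknowns occur in its equation. It converges exponentially, from any initial state, for every such $A$. No diagonal dominance, symmetry or reverse link is needed. The coefficients are discontinuous functions of the local data, and the guaranteed rate is only $(n\kappa)^{-O(n^2)}$. For $n,\kappa\ge2$, no agent in any linear time-invariant solver can send fewer than two signals.

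A different answer holds for solvers whose coefficients are continuous and which converge uniformly on all well-conditioned consistent $m\times n$ systems, including those with redundant equations. There an agent holding a $p\times q$ block must send at least $\min\{p+q,n,m-p\}$ signals, provided every unknown is estimated by some other agent. The double-layered algorithm of Wang, Mou and Anderson attains this bound when $p+q\le\min\{n,m-p\}$.

## 1 Introduction

A central goal in the distributed solution of linear equations is to keep each agent small while the equation grows. In consensus-based algorithms [2], [3], an agent that knows one row sends a vector with $n$ components. The double-layered framework of Wang, Mou and Anderson [1] reduces this to two scalars by combining consensus with conservation, but it then needs one agent for every entry of $A$. In gradient descent on $\|Ax-b\|^2$, the holder of a row returns a separate number to the owner of each unknown in that row. For a dense square matrix, all three approaches use on the order of $n^2$ signals.

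Two ways to use fewer signals are known. Jacobi iteration [4] broadcasts one scalar per equation, but its convergence requires structure such as generalized diagonal dominance, as does that of related message-passing methods [5]. Compression and scheduling [6], [7] handle general matrices, but make the update time-varying and rely on a common clock. This leaves a basic question. Can a time-invariant linear network, like that of [1], solve a general equation with a bounded number of scalars per *equation*, rather than per entry?

Earlier work points toward a negative answer. Fisher and Fuller [8] showed that a matrix with nonzero leading principal minors can be stabilized by diagonal gains. However, the signs of those gains depend on the minors, which no single agent knows, and the minors may vanish. Determinant signs likewise obstruct integral control [9]. In economics and game theory, stabilizing an equilibrium can require much more information than verifying it [10]–[12]. Matrix-vector methods without access to the transpose need on the order of $n$ products even for well-conditioned systems [13].

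This paper gives a positive answer for square systems with a known conditioning bound. Its contributions are the following.

- First, three states and two broadcast signals per equation suffice, over the one-way links that Jacobi iteration would use (Theorem 1). With buffers, these links may also be intermittent (Corollary 2).
- Second, every agent needs two signals, even with all-to-all communication and any number of private states (Theorem 2).
- Third, the signal count of [1] is exactly optimal for sufficiently fine partitions among continuous linear protocols that converge uniformly on well-conditioned consistent systems (Theorem 3). An improvement therefore has to leave that class.

The construction uses the graded gains of [8] and classical iterative refinement [14], and adds two devices. *Doubling* passes a signal through the same matrix twice, which replaces the unknown signs of the minors by squares. *Parity rounding* lets the agents, without communicating, make every principal minor nonzero. It rests on the familiar fact that an integer matrix congruent to the identity modulo 2 has odd determinant. The resulting gains span an enormous range, so Theorem 1 settles what is possible and is not offered as a fast numerical method.

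Section 2 formulates the problem. Section 3 presents the update and proves its convergence, and Section 4 proves the lower bounds. Section 5 concludes, and the lemmas are proved in Section 6.

*Notation:* $M'$ is the transpose of $M$, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $[k]=\{1,\dots,k\}$, and $M_{RT}$ for the submatrix with rows $R$ and columns $T$. The empty minor equals 1. The symbols $\mathrm{col}$, $\mathrm{diag}$ and $\mathrm{adj}$ denote a column stack, a block diagonal matrix and the adjugate. $S^{k-1}$ is the unit sphere of $\mathbb R^k$.

## 2 Problem formulation

Consider $Ax=b$ with $A\in\mathbb R^{m\times n}$. As in [1], $A$ is partitioned into blocks. Agent $v$ knows one block $A_v$ and a share $b_v$ of the right-hand side in the rows of that block. The shares add up to $b$. A **linear protocol** has the form

$$
\dot s_v=F_vs_v+\sum_{w\ne v}B_{vw}u_w+G_vb_v,\qquad u_v=E_vs_v,\qquad \hat x_v=C_vs_v,\qquad s_v(0)=J_vb_v. \tag{1}
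$$

Here $s_v$ is a private state of fixed finite dimension, and $\hat x_v$ estimates the unknowns assigned to agent $v$. The vector $u_v\in\mathbb R^{d_v}$ contains everything that $v$ sends, and $d_v$ is its **number of signals**. The matrices in (1) are constant in time and depend on the equation only through $A_v$. The protocol is **continuous** if this dependence is continuous.

A protocol **solves** a set of equations if, for each of them, the closed-loop matrix has no eigenvalue with positive real part and the estimates converge to the components of one solution. It solves the set **uniformly** if this convergence is uniform over the set.

Our main setting is the **row setting**. There $m=n\ge2$, and agent $i$ knows the $i$th equation and estimates $x_i$. For $\kappa\ge1$ let

$$
\mathcal A(n,\kappa)=\{A\in\mathbb R^{n\times n}:\ |a_{ij}|\le1 \text{ for all } i,j,\ \ A\text{ is invertible},\ \|A^{-1}\|\le\kappa\}.
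$$

The **dependency graph** $\mathbb G(A)$ has an arc from $j$ to $i\neq j$ when $a_{ij}\ne0$. It need not be bidirectional or connected. The **problem** is to solve all equations with $A\in\mathcal A(n,\kappa)$ using as few signals as possible.

## 3 Doubling and Parity Rounding

### 3.1 The Update

All agents use the constants

$$
N=4n\kappa,\qquad H=(2nN)^n,\qquad \gamma=H^3,\qquad \eta=\gamma^{-4n-4}. \tag{2}
$$

Agent $i$ rounds its own row once. It takes $q_{ii}$ to be an **odd** integer nearest to $Na_{ii}$. For $j\ne i$, it takes $q_{ij}$ to be an **even** integer nearest to $Na_{ij}$. Ties are broken arbitrarily. It then controls three scalars according to

$$
\dot y_i=-\gamma^{2-4i}\,y_i+\gamma^{2-5i}\Big(\sum_j q_{ij}x_j-z_i\Big), \tag{3}
$$

$$
\dot x_i=-\gamma^{-3i}\sum_j q_{ij}y_j, \tag{4}
$$

$$
\dot z_i=\eta N\Big(b_i-\sum_j a_{ij}x_j\Big). \tag{5}
$$

Updates (3)–(4) aim to solve the rounded equation $Qx=z$, where $Q=[q_{ij}]$. The slower update (5) adjusts $z$ until the rounding error has been removed. Note that (4) uses $q_{ij}$ where a gradient method would use $q_{ji}$. The updates have the following properties.

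- Agent $i$ sends only **two signals**, $x_i$ and $y_i$, and sends the same pair to every listener.
- Only the **arcs of $\mathbb G(A)$** are used, since $a_{ij}=0$ implies $q_{ij}=0$ for $j\ne i$.
- The coefficients of agent $i$ depend only on **its own row** and on $i,n,\kappa$.

### 3.2 Main result

We first write the updates in compact form. Let $D_1,D_2,D_3$ be diagonal, with $i$th entries $\gamma^{2-4i}$, $\gamma^{2-5i}$ and $\gamma^{-3i}$, respectively. Then (3)–(4) read

$$
\begin{bmatrix}\dot y\\ \dot x\end{bmatrix}
=M\begin{bmatrix}y\\ x\end{bmatrix}-\begin{bmatrix}D_2\\0\end{bmatrix}z,
\qquad
M=\begin{bmatrix}-D_1&D_2Q\\-D_3Q&0\end{bmatrix}. \tag{6}
$$

Let $P(\lambda)$ be the transfer matrix of (6) from $z$ to $x$. The following lemma makes no assumption on the signs of the minors of $Q$.

**Lemma 1.** *Let $H\ge25^n$, $\gamma=H^3$ and $\sigma=\gamma^{4n+1}$. Suppose every minor of $Q\in\mathbb R^{n\times n}$ has absolute value at most $H$, and every leading principal minor has absolute value at least 1. Then all eigenvalues of $M$ are real and at most $-1/\sigma$, and $P(0)=Q^{-1}$. Moreover, for $\operatorname{Re}\lambda\ge-1/(2\sigma)$ and all $i,j$,*

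$$
|P_{ij}(\lambda)|\le4H^3,\qquad |P_{ij}(\lambda)-P_{ij}(0)|\le8H^3\sigma|\lambda|. \tag{7}
$$

The proof is in the Appendix. The lemma leads to the main result.

**Theorem 1.** *Let $n\ge2$, $\kappa\ge1$, $A\in\mathcal A(n,\kappa)$ and $b\in\mathbb R^n$. Then every eigenvalue of the system (3)–(5) has real part less than $-\eta/2$. From any initial state, $x(t)$ converges exponentially fast to $A^{-1}b$, $y(t)$ to $0$, and $z(t)$ to $QA^{-1}b$.*

**Proof of Theorem 1:** We first verify the hypotheses of Lemma 1. Since $2nN\ge32$, we have $H\ge32^n$. Rounding gives $|q_{ij}-Na_{ij}|\le1$, so a minor of order $k$ has absolute value at most $k!(N+1)^k\le H$. Since $Q\equiv I\pmod 2$, every principal minor is an odd integer and has absolute value at least 1.

Second, we compare $Q$ with $NA$. We have $\|Q-NA\|\le n$, so the least singular value of $Q$ is at least $N/\kappa-n=3n$. Hence

$$
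\|NAQ^{-1}-I\|=\|(NA-Q)Q^{-1}\|\le\tfrac13. \tag{8}
$$

Third, suppose that (3)–(5) has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge-\eta/2$, with eigenvector $\mathrm{col}\{y,x,z\}$. Since $\eta\le1/\sigma$, the estimates (7) apply and $\lambda$ is not an eigenvalue of $M$. Therefore $z\ne0$ and $x=P(\lambda)z$. Equation (5) gives

$$
\lambda z=-\eta NAP(\lambda)z. \tag{9}
$$

The norm of an $n\times n$ matrix is at most $n$ times its largest entry in absolute value, and $4n^2N\le(2nN)^2\le H$. The first estimate in (7) thus yields

$$
\|NAP(\lambda)\|\le4n^2NH^3\le H^4.
$$

By (9), $|\lambda|\le\eta H^4$. The second estimate in (7), together with $\sigma\eta=H^{-9}$, now gives

$$
\|NA(P(\lambda)-P(0))\|\le8n^2NH^3\sigma|\lambda|\le2H^8\sigma\eta=2/H.
$$

Combining this with (8),

$$
\|NAP(\lambda)-I\|\le\tfrac13+\tfrac2H<\tfrac12 .
$$

By (9), $-\lambda/\eta$ is an eigenvalue of $NAP(\lambda)$, so its real part exceeds $1/2$. This contradicts $\operatorname{Re}\lambda\ge-\eta/2$.

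Finally, $y=0$, $x=A^{-1}b$, $z=QA^{-1}b$ is an equilibrium of (3)–(5). By the eigenvalue bound it is globally exponentially stable. ∎

An agent that knows $p$ equations and owns $p$ unknowns can run $p$ copies of the update and send $2p$ signals. When the leading minors of $A$ are already bounded away from zero, both the rounding and the third state can be omitted.

**Corollary 1.** *Suppose $|a_{ij}|\le1$ and every leading principal minor of $A$ has absolute value at least $\mu\in(0,1]$. Run (3)–(4) with $Q=A/\mu$, constant $z=b/\mu$, and $\gamma=(25n/\mu)^{3n}$. Then $x(t)$ converges exponentially fast to $A^{-1}b$ from any initial state.*

**Proof of Corollary 1:** Lemma 1 applies with $H=(25n/\mu)^n$, and $P(0)z=A^{-1}b$. ∎

The update also works in discrete time over time-varying directed links, if each agent stores the last pair received from each in-neighbor.

**Corollary 2.** *For $n\ge2$, $\kappa\ge1$ and an integer $L\ge1$, there is a step size $h>0$ with the following property for all $A\in\mathcal A(n,\kappa)$ and all $b$. Let each agent take Euler steps of size $h$ for (3)–(5), using its own current states and the values last received from its in-neighbors. Suppose each arc of $\mathbb G(A)$ delivers the sender's current pair at least once in every $L$ consecutive steps. Then $x(t)$ converges exponentially fast to $A^{-1}b$, whatever the initial states and stored values.*

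**Proof of Corollary 2:** By Theorem 1, the closed-loop matrices $\mathcal F$ lie in a compact set of Hurwitz matrices. Their Lyapunov equations therefore provide norms $\|\cdot\|_*$, uniformly equivalent to the Euclidean norm, in which $\|I+h\mathcal F\|_*\le1-\alpha h$ for all small $h$. Both $\alpha>0$ and the range of $h$ depend only on $n,\kappa$.

Let $e(t)$ be the deviation from equilibrium, and let $V(t)=\max_{t-2L\le\tau\le t}\|e(\tau)\|_*$. From time $L$ on, every stored value is at most $L$ steps old. For $t\ge2L$, each of the last $L$ increments of $e$ is therefore $O(hV(t))$. Stored values differ from current ones by $O(hLV(t))$, and so

$$
\|e(t+1)\|_*\le(1-\alpha h+\beta h^2L)\,V(t),
$$

where $\beta$ depends only on $n,\kappa$. For small $h$ the factor is less than 1, which gives geometric decay. ∎

### 3.3 Example

Take $n=2$, $\kappa=1$, and

$$
A_\pm=\begin{bmatrix}0&1\\ \pm1&0\end{bmatrix},\qquad Q_\pm=\begin{bmatrix}1&8\\ \pm8&1\end{bmatrix}.
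$$

No diagonal gain $D$ makes $-DA_\pm$ Hurwitz, because its trace is zero. The rounded matrices have determinants $-63$ and $65$, and agent 1 cannot tell from its data which case holds. To leading order in $1/\gamma$, the eigenvalues of $M$ are

$$
-\gamma^{-2},\qquad-\gamma^{-4},\qquad-\gamma^{-6},\qquad-(\det Q_\pm)^2\gamma^{-8}.
$$

The unknown sign has disappeared, and the same gains serve both equations.

## 4 Lower Bounds on the Number of Signals

The previous section used only the dependency graph. In this section every agent may hear every other agent, so the bounds hold on all networks.

### 4.1 The Averaged Response

Fix an agent $v$, and stack the states of all other agents into $\zeta$. If their shares are zero, then

$$
\dot\zeta=F\zeta+Bu_v,\qquad\zeta(0)=0, \tag{10}
$$

and their estimates have the form $C\zeta$. The matrices $F,B,C$ depend only on the data of these other agents.

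For $\lambda>0$ define the average

$$
\bar f=\lambda\int_0^\infty e^{-\lambda t}f(t)\,dt.
$$

On an equation that the protocol solves, all states grow at most polynomially, so their averages exist. Integration by parts in (10) gives

$$
(\lambda I-F)\bar\zeta=B\bar u_v. \tag{11}
$$

If $f(t)$ converges, then $\bar f$ tends to the same limit as $\lambda\downarrow0$.

### 4.2 Main results

**Theorem 2.** *Let $n\ge2$ and $\kappa\ge2$. If a linear protocol in the row setting solves all equations with $A\in\mathcal A(n,\kappa)$, then $d_i\ge2$ for every agent $i$. Continuity is not assumed.*

**Proof of Theorem 2:** After relabeling, suppose $d_1=1$. The case $d_1=0$ is included by taking $E_1=0$. Let $b=\mathrm{col}\{1,0,\dots,0\}$, and consider the four matrices

$$
A=\mathrm{diag}\left\{\begin{bmatrix}a\\ c\end{bmatrix},I_{n-2}\right\},\qquad a\in\{(1,0),(0,1)\},\quad c\in\{(1,1),(1,-1)\}.
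$$

All lie in $\mathcal A(n,2)$. The solution has $x_2=-1$ when $a=(1,0)$ and $c=(1,1)$, and $x_2=1$ in the other three cases. For all small $\lambda>0$, the four averages $\bar x_2$ of the estimate of agent 2 therefore have a negative product. Fix such a $\lambda$ that is not an eigenvalue of $F_1$ or $F$ in any of the cases.

Write $K\zeta$ for the input that agent 1 receives from the others, and put $g=G_1+\lambda J_1$. Averaging (1) gives $(\lambda I-F_1)\bar s_1=K\bar\zeta+g$. Together with (11), this yields

$$
(1-\ell)\bar u_1=E_1(\lambda I-F_1)^{-1}g,\qquad \ell=E_1(\lambda I-F_1)^{-1}K(\lambda I-F)^{-1}B.
$$

Since $\ell$ is a scalar, the closed-loop matrix $\mathcal F$ satisfies

$$
\det(\lambda I-\mathcal F)=\det(\lambda I-F_1)\det(\lambda I-F)(1-\ell).
$$

Let $C\zeta$ be the estimate of agent 2. Then

$$
\bar x_2\,\det(\lambda I-\mathcal F)=\big[E_1\,\mathrm{adj}(\lambda I-F_1)\,g\big]\,\big[C\,\mathrm{adj}(\lambda I-F)\,B\big].
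$$

The first bracket depends only on $a$ and the second only on $c$. The product of the four right-hand sides is thus a square. Each $\det(\lambda I-\mathcal F)$ is positive, since $\mathcal F$ has no positive eigenvalue. Hence the four averages have a nonnegative product, a contradiction. ∎

Theorems 1 and 2 show that the optimum in the row setting is exactly two. We next turn to the setting of [1], where the coefficients are continuous and equations may be redundant. The following lemma treats a family of linear systems as a vector bundle, a viewpoint familiar from parametrized control [15].

**L ​emma 2.** *Let $F(\nu),B(\nu),C(\nu)$ be continuous even matrix functions on $S^{k-1}$, where $B$ has $d<k$ columns and $C$ has $k$ rows. Suppose $[\lambda I-F(\nu),\,-B(\nu)]$ has full row rank for all $\lambda>0$ and all $\nu$. Then for each $\lambda>0$ there is a $\nu$ such that, for all $\zeta,u$,*

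$$
(\lambda I-F(\nu))\zeta=B(\nu)u\quad\Longrightarrow\quad\nu'C(\nu)\zeta=0.
$$

Let $\mathcal S$ be the compact set of consistent $m\times n$ equations whose nonzero singular values lie in $[1/2,2]$ and whose shares have norm at most 2.

**Theorem 3.** *Suppose a continuous linear protocol solves $\mathcal S$ uniformly. Let agent $v$ hold a $p\times q$ block, and suppose each unknown is estimated by some agent other than $v$. Then*

$$
d_v\ge\min\{p+q,\ n,\ m-p\}.
$$

**Proof of Theorem 3:** Put $r=\min\{n,m-p\}$, $k=\min\{p+q,r\}$ and $q_0=\min\{q,k\}$, and suppose $d_v<k$. Arrange the block of $v$ in the upper left corner.

We first construct an equation for each $\nu=\mathrm{col}\{\xi,\omega\}\in S^{k-1}$, where $\xi\in\mathbb R^{q_0}$. Let $Y$ consist of the first $k-q_0$ columns of $I_p$. Choose unit vectors $\hat\xi\in\mathbb R^{q_0}$ and $\hat\omega\in\mathbb R^p$ with $\xi=\|\xi\|\hat\xi$ and $Y\omega=\|\omega\|\hat\omega$. Pad $\nu$ with zeros to length $r$, and set

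$$
\Theta=\begin{bmatrix}\hat\omega\hat\xi'&Y&0\end{bmatrix}\in\mathbb R^{p\times r},\qquad
A=\begin{bmatrix}\Theta&0\\ I_r-\nu\nu'&0\\0&0\end{bmatrix},\qquad b_v=\Theta\nu .
$$

All other shares are zero. We have $\|\Theta\|\le\sqrt2$ and $\|b_v\|=\|\xi\|+\|\omega\|\in[1,\sqrt2]$. The equation is consistent, and the first $r$ components of every solution equal $\nu$.

To check the singular values, write $w\in\mathbb R^r$ as $\alpha\nu+w_\perp$ with $w_\perp\perp\nu$, and pad it with zeros. Then $\|Aw\|^2=\|\Theta w\|^2+\|w_\perp\|^2$, and

$$
|\alpha|\le\|\alpha\Theta\nu\|\le\|\Theta w\|+\sqrt2\|w_\perp\|\le\sqrt3\|Aw\|.
$$

Thus $\|w\|/2\le\|Aw\|\le\sqrt3\|w\|$, and the equation belongs to $\mathcal S$.

Second, we apply Lemma 2. The entries $\hat\omega\hat\xi'$ belong to $v$, so the data of all other agents are continuous and even in $\nu$. The same is true of $F$ and $B$ in (10), and of a matrix $C$ that collects their estimates of the first $k$ unknowns. The rows of $\lambda I-\mathcal F$ belonging to these agents are $[\lambda I-F,\,-BE_v]$. They are independent for $\lambda>0$, so the rank hypothesis holds.

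For every $\lambda>0$, Lemma 2 and (11) now provide a $\nu$ whose equation has $\nu'C\bar\zeta=0$. Consequently,

$$
\lambda\int_0^\infty e^{-\lambda t}\|C\zeta(t)-\nu\|\,dt\ge1. \tag{12}
$$

By continuity and compactness, the error in (12) is uniformly bounded on each finite time interval. By hypothesis, it tends to zero uniformly as $t\to\infty$. Its average therefore tends to zero uniformly as $\lambda\downarrow0$, contradicting (12). ∎

### 4.3 Tightness

The global-consensus, local-conservation update of [1] is continuous. It sends $p+q$ signals from a $p\times q$ block, and only $n$ signals when a cluster consists of one agent.

It also solves $\mathcal S$ uniformly. By Theorem 1 and Lemma 1 of [1], it converges to a solution, its eigenvalues are real and nonpositive, and its zero eigenvalue is non-defective. Its equilibrium equations show that this eigenvalue has multiplicity $m+\dim\ker A$. On each of the finitely many compact parts of $\mathcal S$ with fixed rank, the other eigenvalues are therefore bounded away from zero and the spectral projection onto the kernel is continuous. This gives uniform convergence.

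Theorem 3 is thus exact when $p+q\le\min\{n,m-p\}$, and for complete rows when $m\ge n+p$. In particular, an agent holding one row of an $(n+1)\times n$ system needs exactly $n$ signals in this class.

## 5 Conclusion

For square equations with a known conditioning bound $\kappa\ge2$, two signals per equation are necessary and sufficient for a linear time-invariant solver. Such a solver needs only $3n$ states in total and only the one-way links of the dependency graph. For continuous solvers that converge uniformly on well-conditioned consistent equations, the larger count of [1] cannot be reduced in the ranges stated in Section 4.3.

The construction uses exact rounded coefficients and has guaranteed rate $(n\kappa)^{-O(n^2)}$. This paper does not determine whether a polynomial rate is possible with a bounded number of signals, whether the third state is necessary, or whether knowledge of $\kappa$ can be removed.

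## 6 Appendix

**Proof of Lemma 1:** First, we expand the characteristic polynomial

$$
\chi(\lambda)=\det(\lambda I-M)=\sum_{l=0}^{2n}c_l\lambda^{2n-l}.
$$

Put $W=D_3Q(\lambda I+D_1)^{-1}D_2$. Eliminating $y$ gives the rational identities

$$
\chi=\det(\lambda I+D_1)\det(\lambda I+WQ),\qquad P=(\lambda I+WQ)^{-1}W. \tag{13}
$$

In particular, $P(0)=Q^{-1}$. Expand $\det(\lambda I+WQ)$ in principal minors indexed by $T$, and apply the Cauchy–Binet formula. This gives

$$
\chi=\sum_{|R|=|T|}\lambda^{n-|T|}\prod_{i\in T}\gamma^{-3i}\prod_{i\in R}\gamma^{2-5i}\prod_{i\notin R}(\lambda+\gamma^{2-4i})\,\det Q_{TR}\det Q_{RT}.
$$

Expand the last product, and let $S\setminus R$ be the set of indices that contribute $\gamma^{2-4i}$, where $R\subseteq S\subseteq[n]$. Define

$$
Z=\{2i-1:i\in S\}\cup\{2i:i\in T\}.
$$

For a finite set $U$ of positive integers, let

$$
e(U)=\sum_{i\in U}i-\tfrac12|U|(|U|+1).
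$$

This is the number of pairs of positive integers $a<b$ with $a\notin U$ and $b\in U$. Collecting powers of $\gamma$, we obtain

$$
c_l=\gamma^{-l(l+1)}\sum_{\substack{R\subseteq S,\ |R|=|T|\\ |S|+|T|=l}}\gamma^{-2e(Z)+e(T)-e(R)}\det Q_{TR}\det Q_{RT}. \tag{14}
$$

Each pair $(a,b)$ counted by $e(T)$ gives a pair $(2a,2b)$ counted by $e(Z)$. The exponent inside the sum is therefore at most $-e(Z)-e(R)$. It is at most $-1$ except in the single term with $Z=[l]$ and $R=T=[\lfloor l/2\rfloor]$. That term is the square of a leading principal minor, and so lies in $[1,H^2]$.

There are at most $6^n$ triples $(R,S,T)$. The other terms thus have total absolute value at most $6^nH^2/\gamma\le1/2$. Hence

$$
\tfrac12\le\gamma^{l(l+1)}c_l\le2H^2. \tag{15}
$$

Second, we locate the roots. By (15), for $0<l<2n$,

$$
\frac{c_l^2}{c_{l-1}c_{l+1}}\ge\frac{\gamma^2}{16H^4}>4.
$$

A polynomial with positive coefficients satisfying $c_l^2>4c_{l-1}c_{l+1}$ at every interior index has only real roots [16]. The roots of $\chi$ are therefore $-r_1,\dots,-r_{2n}$ with $r_k>0$, and

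$$
\sum_k\frac1{r_k}=\frac{c_{2n-1}}{c_{2n}}\le4H^2\gamma^{4n}\le\sigma. \tag{16}
$$

This proves the eigenvalue claim.

Third, we bound $P$. Replace the displayed factor $Q$ in $\det(\lambda I+WQ)$ by an independent matrix $\tilde Q$, keeping $W$ fixed. By Jacobi's formula and (13), the derivative of $\chi$ with respect to $\tilde q_{ji}$ at $\tilde Q=Q$ is $\chi_{ij}:=\chi P_{ij}$.

It follows that $\chi_{ij}$ is a polynomial whose coefficients are given by (14), with $\det Q_{RT}$ replaced by its partial derivative. That derivative is zero or a signed minor of $Q$. The coefficient of $\lambda^{2n-l}$ in $\chi_{ij}$ thus has absolute value at most

$$
2H^2\gamma^{-l(l+1)}\le4H^2c_l. \tag{17}
$$

Let $\operatorname{Re}\lambda\ge-1/(2\sigma)$. Then $|\lambda+r_k|\ge r_k/2$, so $|\lambda|+r_k\le5|\lambda+r_k|$. Taking the product over $k$,

$$
\chi(|\lambda|)\le25^n|\chi(\lambda)|\le H|\chi(\lambda)|. \tag{18}
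$$

Inequalities (17) and (18) give $|P_{ij}(\lambda)|\le4H^3$.

Finally, (17) gives $|P_{ij}(0)|\le4H^2$. The polynomial $\chi_{ij}-P_{ij}(0)\chi$ has zero constant term, and its other coefficients have absolute value at most $8H^2c_l$. By (18) and (16),

$$
|P_{ij}(\lambda)-P_{ij}(0)|\le8H^3\Big(1-\frac{\chi(0)}{\chi(|\lambda|)}\Big)
=8H^3\Big(1-\prod_k\frac1{1+|\lambda|/r_k}\Big)\le8H^3\sigma|\lambda|.\qquad∎
$$

**Proof of Lemma 2:** Fix $\lambda>0$. For $0\le\tau\le1/\lambda$, let $\Pi(\tau,\nu)$ be the orthogonal projector onto

$$
\mathcal K(\tau,\nu)=\ker\,[\,I-\tau F(\nu),\ -\tau B(\nu)\,].
$$

This matrix has full row rank, also at $\tau=0$. Hence $\dim\mathcal K=d$, and $\Pi$ is continuous and even in $\nu$. By uniform continuity, there are $0=\tau_0<\dots<\tau_j=1/\lambda$ such that consecutive projectors differ in norm by less than 1 for every $\nu$. Each projector then maps the preceding kernel isomorphically onto its own.

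The columns of $\mathrm{col}\{0,I_d\}$ form a basis of $\mathcal K(0,\nu)$. Therefore the columns of

$$
\Phi(\nu)=\Pi(\tau_j,\nu)\cdots\Pi(\tau_1,\nu)\begin{bmatrix}0\\I_d\end{bmatrix}
$$

form a continuous even basis of $\mathcal K(1/\lambda,\nu)$.

The map $\nu\mapsto\nu'[\,C(\nu),\ 0\,]\Phi(\nu)$ is continuous and odd. By the Borsuk–Ulam theorem [17], every continuous odd map from $S^{k-1}$ to $\mathbb R^d$ with $d<k$ has a zero. At such a zero, $\nu'C(\nu)\zeta=0$ for every $\mathrm{col}\{\zeta,u\}\in\mathcal K(1/\lambda,\nu)$. ∎
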